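# Coverage of PNC-Enhanced Confidence Intervals for Neural Networks That Interpolate

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Lam and Zhang build confidence intervals for wide neural networks by combining a procedural-noise-correcting (PNC) predictor with batching or the cheap bootstrap. Both intervals are asymptotically exact when the ridge parameter has a positive limit. We ask whether this survives as the ridge vanishes, and find that the two methods then behave differently. For deep ReLU networks in the kernel regime on the sphere $\mathbb S^d$, we derive the joint limit law of the PNC predictor and its bootstrap replicates, down to and including interpolation. Batching remains valid. The cheap bootstrap is exact when the explicit ridge dominates the network's implicit ridge. Otherwise, in high dimension, it undercovers by an explicit amount that does not depend on the depth or the noise law. At interpolation, a nominal 95% interval has limiting coverage 92.7% with one resample, at most 87.6% with four, and at most 81.5% with many. We give a correction that restores exact coverage with as few as four trained networks.

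## 1 Introduction

Uncertainty quantification for neural networks has to handle randomness from both the data and the training procedure, usually with few retrainings. Huang, Lam and Zhang [9] address this in the neural tangent kernel (NTK) regime. Their PNC predictor subtracts from a trained network an auxiliary network that has the same initialization and artificial labels. What remains is a kernel ridge regressor, to which they apply batching or the cheap bootstrap [11]. Their guarantees require the ridge parameter $\lambda$ to have a positive limit, and the target is the ridge-biased population solution. Yet over-parameterized networks are often trained to interpolate, and the experiments in [9] set $\lambda=10^{-10}$.

Our goal is to determine whether these intervals cover the *true regression function* when $\lambda$ vanishes. The answer depends on how duplicates are treated. The high-frequency part of the NTK acts as an implicit ridge. Drawing an observation $m$ times divides its explicit ridge by $m$, but leaves its implicit ridge unchanged. The bootstrap therefore perturbs the predictor too little. We compute this effect exactly, locate its onset at $\lambda\asymp d^{-1/2}n^{-1-1/d}$, and correct it without additional training.

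Three lines of work are closest to ours.

- **Inference for kernel ridge regression.** Tuo and Zou [16] prove pointwise asymptotic normality for Sobolev kernels. At the smoothness of the NTK their condition is $\lambda\gg n^{-1-1/d}$. Singh and Vijaykumar [15] develop bootstrap confidence bands with a positive ridge. Our main results concern $\lambda$ at and below the threshold.
- **The bootstrap in high-dimensional linear models.** Its bias and variance are analyzed in [4, 5, 17] for $n$ proportional to the number of features. Wu and Sun [17] treat resampled interpolators as sketched estimators, and saturating resampling weights appear in the equations of Clarté et al. [4]. Here the features are infinite-dimensional and dependent, and the failure persists as $n\to\infty$ at a fixed input dimension.
- **Implicit regularization.** The implicit ridge is known from [6, 12]. Interpolation is inconsistent in fixed dimension [7], and [13] predicts that its variance has order $1/d$. The sharp theory in [14] assumes that the high-frequency Gram matrix is close to a multiple of the identity in operator norm, which fails in our regime.

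To our knowledge, no earlier work gives the joint law of resampled NTK interpolators or the coverage of intervals built from them.

## 2 Statistical Framework

Let $x_1,\dots,x_n$ be i.i.d. uniform on $\mathbb S^d\subset\mathbb R^{d+1}$, and let $y_i=f(x_i)+\xi_i$. The $\xi_i$ are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$, independent of the inputs. We seek an interval for $f(x_0)$ at a given $x_0\in\mathbb S^d$. Write the NTK and a reference kernel as
$$K(x,x')=\sum_{k\ge0}b_k\langle x,x'\rangle^k,\qquad K^0(x,x')=2-|x-x'|=\sum_{k\ge0}b_k^0\langle x,x'\rangle^k .$$
Here $b_k^0>0$ and $b_k^0\sim k^{-3/2}/\sqrt{2\pi}$.

**Assumption 2.1.** The $b_k$ are positive and do not depend on $d$. The ratio $b_k/b_k^0$ has limits $a_+,a_-\in(0,\infty)$ along even and odd $k$, respectively.

This holds for the ReLU NTK of [9] with $L\ge2$ hidden layers, and then $a_++a_-=L(L+1)/\pi$ (Appendix A). We assume that $f$ lies in the reproducing kernel Hilbert space $\mathcal H$ of $K$, which contains all smooth functions.

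**PNC predictor.** We adopt the model of [9]: infinite width, and gradient flow run to convergence. By their PNC theorem, the predictor is then kernel ridge regression, since the mean initial network is zero. Put $r=n\lambda\ge0$. If observation $i$ appears $m_i$ times in a training set of size $n$, the prediction at $x_0$ is
$$\sum_iw_iy_i,\qquad w=Q\,\big(K(x_i,x_0)\big)_i,\qquad Q=\big(G+r\operatorname{diag}(1/m_i)\big)^{-1}. \tag{1}$$
Indices run over $\{i:m_i>0\}$, and $G$ is the Gram matrix of these points. The case $r=0$ is minimum-norm interpolation. Each PNC predictor costs two trainings.

**Implicit ridge.** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K$ under the uniform probability measure, with orthonormal eigenfunctions $e_j$. Put $p=1+1/d$. Lemma A.1 shows that $\mu_j\sim(A_d/d)j^{-p}$ for an explicit $A_d\asymp d^{-1/2}$. Define
$$\kappa_n=A_dn^{-1/d},\qquad \gamma=\kappa_n+r,\qquad \beta_n=\kappa_n/\gamma,\qquad \varepsilon=(\beta_n/d)^{1/p}.$$
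Thus $\kappa_n\sim\sum_{j>n}\mu_j$ is the implicit ridge, $\gamma$ is the total ridge, and $\beta_n$ is the *implicit share*. All are known before training.

**Assumption 2.2.** As $n\to\infty$, with $d$, $\lambda$ and $f$ allowed to depend on $n$:

1. $d^2(1+\|f\|_{\mathcal H}^2)(n^{-1/d}+n\lambda)\to0$.
2. $\beta_n\to\beta\in[0,1]$, and $d\to\infty$ if $\beta>0$.

The first condition controls the bias, and the second gives $\varepsilon\to0$. For fixed $d$ and $f$, the assumption reads $n^{-1-1/d}\ll\lambda\ll n^{-1}$. Smaller ridges require $d\to\infty$, but arbitrarily slowly, so they also yield statements in fixed dimension (Corollary 3.5).

## 3 Quantifying Epistemic Uncertainty under Vanishing Regularization

Assumptions 2.1 and 2.2 are in force unless stated otherwise.

### 3.1 Challenges from the Interplay of Implicit Ridge and Resampling

Let $N$ be the number of eigenvalues that are at least $\mu_{\lceil n\varepsilon^{3/4}\rceil}$, and let $\kappa=\sum_{j>N}\mu_j$. If the frequencies above $N$ contributed exactly $\kappa I$ to $G$, observation $i$ would carry the ridge $\kappa+r/m_i$. This suggests the effective weights and the equivalent kernel
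$$\omega_i=\frac{\gamma m_i}{\kappa m_i+r}\quad(\omega_i=0\text{ if }m_i=0),\qquad F_s(x)=\sum_{j\le N}\frac{\mu_j}{sn\mu_j+\gamma}\,e_j(x_0)e_j(x).$$

The replacement is not valid in operator norm. In fixed dimension, the closest two inputs are about $n^{-2/d}$ apart, so $G$ has eigenvalues far below $\kappa$. We show that the offending directions form a small fraction of all directions and contribute negligibly.

Call $(m_i)$ *admissible* if at least $n/2$ of its entries are positive and $\sum_ie^{2m_i}\le C_0n$, for a fixed $C_0$.

**Proposition 3.1 (Linearization).** *Uniformly over admissible multiplicities, with $\hat s=n^{-1}\sum_i\omega_i$,*
$$\sum_i\big(w_i-\omega_iF_{\hat s}(x_i)\big)^2=o_P(\varepsilon),\qquad \sum_iw_if(x_i)-f(x_0)=o_P(\sqrt\varepsilon).$$

### 3.2 Large-Sample Asymptotics of Resampled PNC Predictors

Let $T$ be the PNC prediction from the full data. Let $T_1^*,\dots,T_R^*$ be the predictions from $R$ independent bootstrap resamples, with $R$ fixed.

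Take $M\sim\mathrm{Poisson}(1)$, and set $\omega(m)=m/(1-\beta+\beta m)$ for $m\ge1$ and $\omega(0)=0$. Define
$$s=\mathbb E\,\omega(M),\qquad \nu^2=\frac{\operatorname{Var}\omega(M)}{s},\qquad \eta=1-\frac{s\log(1/s)}{1-s},\qquad \zeta^2=s-(1-\eta)^2, \tag{2}$$
with $\eta=0$ when $s=1$. These constants are continuous in $\beta$.

**Theorem 3.2 (Joint limit law).** *Let $v_n=\sigma^2\varepsilon\int_0^\infty(1+t^p)^{-2}dt$. For i.i.d. standard normal variables $Z,Z_0,\dots,Z_R$, put $U=-\eta Z+\zeta Z_0$. Then*
$$v_n^{-1/2}\big(T-f(x_0),\,T_1^*-T,\dots,T_R^*-T\big)\Rightarrow\big(Z,\,U+\nu Z_1,\dots,U+\nu Z_R\big).$$

At $\beta=0$ we have $\nu=1$ and $U=0$, which is the classical bootstrap limit. At $\beta=1$ we have
$$s=1-e^{-1},\qquad \nu^2=e^{-1},\qquad \eta=1-(e-1)\log\frac e{e-1}\approx0.2119,\qquad \zeta^2\approx0.0110.$$
The limiting variance of $T_j^*-T$ is then only $2\eta\approx0.424$ times that of $T$. Moreover, $T_j^*-T$ is correlated with the error it is meant to imitate.

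### 3.3 Constructing Confidence Intervals from PNC Predictors

Write $q_k$ for the $(1-\alpha/2)$-quantile of the Student distribution $t_k$.

**PNC-enhanced batching.** This method splits the data into $m'\ge2$ equal batches and computes a PNC prediction on each, with the same $\lambda$. It reports $\psi_B\pm q_{m'-1}S_B/\sqrt{m'}$, where $\psi_B$ and $S_B^2$ are the sample mean and variance of the predictions.

**Theorem 3.3 (Validity of batching).**

(a) *The coverage of $f(x_0)$ tends to $1-\alpha$.*

(b) *In place of Assumption 2.2, fix any $d\ge1$ and $f\in\mathcal H$. Suppose the noise is Gaussian and $\alpha\le0.08$. Then for every sequence $0\le\lambda=o(1/n)$, the lower limit of the coverage is at least $1-\alpha$.*

**PNC-enhanced cheap bootstrap.** This method reports $T\pm q_RS_C$, where $S_C^2=R^{-1}\sum_j(T_j^*-T)^2$. Put $\tau^2=\zeta^2+\nu^2/R$. Let $\vartheta$ be the positive root of the first equation below, and define $H$ by the second:
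$$(\vartheta-1)(\vartheta+q_R^2\tau^2)+q_R^2\eta^2\vartheta=0,\qquad H=\frac{\tau^2}{\vartheta^2}+\Big(1-\frac1R\Big)\frac{\nu^2}{\vartheta}. \tag{3}$$

**Theorem 3.4 (Limiting coverage of the cheap bootstrap).** *For every $R\ge1$, the coverage of $f(x_0)$ tends to*
$$c_R(\beta)=\mathbb P\Big(Z^2\le\frac{q_R^2}R\sum_{j=1}^R(U+\nu Z_j)^2\Big)\le\mathbb P\big(|t_R|\le q_R\sqrt H\big),$$
*with equality when $R=1$. If $\beta=0$, then $c_R(\beta)=1-\alpha$. If $\beta>0$ and $\alpha\ge0.05$, then $H<1$, and hence $c_R(\beta)<1-\alpha$.*

At these levels, the cheap bootstrap is therefore exact if and only if $\lambda\sqrt d\,n^{1+1/d}\to\infty$. More data does not remove the deficit.

**Corollary 3.5 (Fixed dimension).** *Keep Assumption 2.1 only. Fix the noise law, $R$, $\alpha$, $\beta\in(0,1]$ and $\delta>0$. There is a $d_0$ such that, for every fixed $d\ge d_0$, every $f\in\mathcal H$, and every ridge sequence with $\beta_n\to\beta$,*
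$$\limsup_{n\to\infty}\big|\mathbb P\big(|T-f(x_0)|\le q_RS_C\big)-c_R(\beta)\big|\le\delta.$$
*The case $\lambda=0$ corresponds to $\beta=1$.*

**Corrected cheap bootstrap.** Theorem 3.2 gives the covariance of the $R+1$ predictions up to scale. Generalized least squares then yields a Student pivot. He and Lam [8] use this device for classical batching and bootstrap schemes; the covariance (2) is what is new here.

> **Algorithm 1: Corrected PNC-Enhanced Cheap Bootstrap**
>
> **Input:** Training data, ridge $\lambda\ge0$, number of resamples $R\ge1$.
>
> **Procedure:**
> 1. Compute $T$, the differences $D_j=T_j^*-T$, and their mean $\bar D$.
> 2. Evaluate $\nu,\eta,\tau$ at $\beta=\beta_n$, and put $V=\eta^2+\tau^2$.
> 3. Compute
> $$\psi=T+\frac\eta V\bar D,\qquad S^2=\frac{\tau^2}{RV}\Big(\frac{\bar D^2}V+\frac1{\nu^2}\sum_j(D_j-\bar D)^2\Big).$$
>
> **Output:** The interval $\psi\pm q_RS$.

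**Theorem 3.6 (Exact coverage of the corrected interval).** *For every $R\ge1$, $\alpha\in(0,1)$ and $\beta\in[0,1]$, the coverage of Algorithm 1 tends to $1-\alpha$. If $\lambda=0$ and $R\ge2$, the same holds for $T\pm\sqrt e\,q_{R-1}S^*$, where $S^*$ is the sample standard deviation of $T_1^*,\dots,T_R^*$.*

With $R=1$, Algorithm 1 uses four trained networks. With the constants for $\beta=0$, it reduces to the original cheap bootstrap.

## 4 Numerical Illustration

Table 1 evaluates Theorem 3.4 for interpolating networks. The entries come from (3), not from simulation.

**Table 1.** Limiting coverage of the uncorrected 95% cheap bootstrap interval at $\lambda=0$.

| $R$ | 1 | 2 | 4 | 10 | $R\to\infty$ |
|---|---|---|---|---|---|
| $\sqrt H$ | 0.687 | 0.702 | 0.698 | 0.686 | 0.675 |
| Coverage | 0.927 | ≤ 0.906 | ≤ 0.876 | ≤ 0.843 | ≤ 0.815 |

The factor $\sqrt H$ is nearly constant. The heavy Student tails hide much of its effect when $R$ is small, and additional resamples expose it. For $R=1$, the corrected interval is $\frac12(T+T_1^*)\pm1.453\,q_1|T-T_1^*|$.

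These numbers do not describe the experiments in [9], which use inputs in a cube and finitely many gradient steps.

## 5 Concluding Remarks

Batching and the cheap bootstrap have the same guarantee under a fixed ridge, but only batching keeps it at interpolation. The bootstrap's failure is governed by one computable number, the implicit share of the ridge, and can be corrected at no training cost.

Our analysis assumes uniform inputs and infinite width. We have not made $d_0$ explicit, and we have not determined the coverage of the ridgeless cheap bootstrap in small fixed dimension.

## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.

[2] K. Ball. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory*, 1992.

[3] L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.

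[4] L. Clarté, A. Vandenbroucque, G. Dalle, B. Loureiro, F. Krzakala and L. Zdeborová. Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622.

[5] N. El Karoui and E. Purdom. Can we trust the bootstrap in high-dimension? arXiv:1608.00696.

[6] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[7] M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

[8] S. He and H. Lam. Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.

[9] Z. Huang, H. Lam and H. Zhang. Efficient uncertainty quantification and reduction for over-parameterized neural networks. *NeurIPS*, 2023.

[10] R. Ibragimov and U. K. Müller. t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econ. Statist.*, 2010.

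[11] H. Lam. A cheap bootstrap method for fast inference. arXiv:2202.00090.

[12] T. Liang and A. Rakhlin. Just interpolate: Kernel "ridgeless" regression can generalize. *Ann. Statist.*, 2020.

[13] N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran. Benign, tempered, or catastrophic: A taxonomy of overfitting. *NeurIPS*, 2022.

[14] T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

[15] R. Singh and S. Vijaykumar. Kernel ridge regression inference. arXiv:2302.06578.

[16] R. Tuo and L. Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

[17] M. Wu and Q. Sun. Ensemble linear interpolators: The role of ensembling. arXiv:2309.03354.

## Appendix A: Properties of the Neural Tangent Kernel

Throughout the appendices, constants $c,C>0$ do not depend on $n$ or $d$. Integrals over the sphere use the uniform probability measure, and $K_x=K(x,\cdot)$. Assumption 2.1 gives $cK^0\preceq K\preceq CK^0$. For uniform $x$ and $0\le t\le2$, we use this comparison and the standard cap bounds in the form
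$$\|K_x-K_{x'}\|_{\mathcal H}^2\le C|x-x'|,\qquad (t/\pi)^d\le\mathbb P(|x-x_0|\le t)\le t^d. \tag{4}$$

**Verification of Assumption 2.1.** For the bias-free ReLU NTK with $L$ hidden layers, Chen and Xu [3, Section 3.2] show that
$$k^{3/2}b_k=\frac{L(L+1)/2+(-1)^kc_L}{\sqrt2\,\pi^{3/2}}+o(1),\qquad 0<c_L\le1.$$
Hence $a_\pm=(L(L+1)/2\pm c_L)/\pi$, and both are positive for $L\ge2$. For such $L$, the NTK recursion shows that $K$ dominates, coefficientwise, a positive multiple of the square of the degree-one arc-cosine kernel. That kernel has positive coefficients at $k=0,1,2,4,6,\dots$, so all $b_k$ are positive.

**Lemma A.1.** *Uniformly in $d$, we have $\mu_j\sim(A_d/d)j^{-p}$ as $j^{1/d}\to\infty$, where*
$$A_d=B_d\Big(\frac{a_+^{1/p}+a_-^{1/p}}2\Big)^p,\qquad B_d=\frac{2\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2)}\Big(\frac2{d!}\Big)^{1/d}\asymp d^{-1/2}.$$

*Proof.* Let $\chi_\ell$ and $\chi_\ell^0$ be the eigenvalues of $K$ and $K^0$ on spherical harmonics of degree $\ell$. The corresponding eigenvalue of $\langle x,x'\rangle^k$ is nonnegative, and it vanishes unless $k-\ell\in\{0,2,4,\dots\}$. Thus $\chi_\ell/\chi_\ell^0\in[c,C]$, and this ratio tends to $a_\pm$ along each parity, uniformly in $d$.

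We have $\chi_0^0\ge2-\sqrt2$. For $\ell\ge1$, the Funk–Hecke formula gives the classical decreasing sequence
$$\chi_\ell^0=\frac{2^d\,\Gamma(\frac{d+1}2)^2\,\Gamma(\ell-\frac12)}{2\pi\,\Gamma(\ell+d+\frac12)}.$$
The multiplicity and cumulative multiplicity are
$$\varrho_\ell=\frac{(2\ell+d-1)(\ell+d-2)!}{(d-1)!\,\ell!},\qquad \bar\varrho_\ell=\frac{(2\ell+d)(\ell+d-1)!}{d!\,\ell!}.$$
Uniformly as $\ell/d\to\infty$, these expressions and the duplication formula give
$$\varrho_\ell\chi_\ell^0\sim\frac{2\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2)\,\ell^2},\qquad \bar\varrho_{\ell-1}\sim\bar\varrho_\ell\sim\frac{\ell\varrho_\ell}d,\qquad \bar\varrho_\ell^{1/d}\sim\Big(\frac2{d!}\Big)^{1/d}\ell.$$

Hence the $j$-th eigenvalue of $K^0$ is asymptotic to $(B_d/d)j^{-p}$. Equivalently, the number of its eigenvalues above $t$ is asymptotic to $(B_d/(dt))^{1/p}$. Each parity accounts for asymptotically half of them, since $|\sum_{k\le\ell}(-1)^k\varrho_k|\le\varrho_\ell=o(\bar\varrho_\ell)$. The count for $K$ is therefore asymptotic to $(A_d/(dt))^{1/p}$. Inverting proves the lemma. ∎

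The next lemma is a point-by-point version of Ball's separation bound [2].

**Lemma A.2.** *For distinct points, let $\delta_i=\min(1,\min_{k\ne i}|x_i-x_k|)$. Then $G\succeq c\,d^{-1/2}\operatorname{diag}(\delta_i)$.*

*Proof.* It suffices to treat $K^0$. Given coefficients $z_i$, add the origin as an extra point with coefficient $-\sum z_i$. The quadratic form of $K^0$ then equals $-\sum z_iz_k|x_i-x_k|$, summed over the enlarged set.

Let $\phi(y)\propto(1-|y|^2)_+$ have unit norm in $L^2(\mathbb R^{d+1})$. Direct integration gives $\|\partial_1\phi\|^2=(d+5)/2$. Put $\phi_{t,x}=t^{-(d+1)/2}\phi((\cdot-x)/t)$. Then
$$\langle\phi_{t,x},\phi_{t,x'}\rangle=1-g(|x-x'|/t),\qquad 0\le g(a)\le\min\big(1,(d+5)a^2/4\big).$$
So $c_*=\int_0^\infty g(1/t)\,dt\le\sqrt{d+5}$. Since the coefficients sum to zero,
$$-c_*\sum z_iz_k|x_i-x_k|=\int_0^\infty\Big\|\sum z_i\phi_{t,x_i}\Big\|^2dt.$$
For $t<\delta_i/2$, the bump at $x_i$ is disjoint from all the others. The right side is thus at least $\frac12\sum z_i^2\delta_i$, summed over the original points. ∎

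## Appendix B: Proof of Proposition 3.1

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the Schatten $k$-norm. Observations with $m_i=0$ are discarded, and $n$ is large.

**Step 1: Scales.** Put $u=n\varepsilon$. The definitions give $d\le C/\varepsilon$ and
$$u^{-1/d}=d\gamma\varepsilon/A_d\le Cd^{3/2}\gamma\varepsilon\to0. \tag{5}$$
For each fixed $a>0$, Lemma A.1 therefore yields
$$n\mu_j/\gamma\sim(j/u)^{-p}\quad\text{uniformly over }j\ge au. \tag{6}$$
Consequently,
$$N\sim n\varepsilon^{3/4},\qquad n\sum_{j>N}\mu_j^2\le C\gamma^2\varepsilon^{5/4},\qquad \frac\kappa\gamma\sim\beta_n\Big(\frac d{\beta_n}\Big)^{3/(4d+4)}\to\beta. \tag{7}$$
Also $r/\gamma\to1-\beta$. Hence $\frac12\le\omega_i\le2m_i$ and $\frac14\le\hat s\le C$.

The first $N$ eigenfunctions span whole eigenspaces. By rotation invariance, the sum of $e_j(x)^2$ over an eigenspace equals its dimension. In particular, $\sum_{j\le N}e_j(x)^2=N$ and $\sum_{j>N}\mu_je_j(x)^2=\kappa$.

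**Step 2: An identity.** Let $W$ map labels to the fitted function in $L^2$, so that $Wy=\sum_i(Qy)_iK_{x_i}$. Split it as $W_{\rm lo}+W_{\rm hi}$ according to $j\le N$ and $j>N$. Set
$$\Psi=(e_j(x_i))_{i,\,j\le N},\quad \Lambda=\operatorname{diag}(\mu_j)_{j\le N},\quad \Omega=\operatorname{diag}(\omega_i),\quad P=(\hat snI+\gamma\Lambda^{-1})^{-1}.$$
The proposed approximation is $\bar W=P\Psi^\top\Omega$. Its $i$-th column, evaluated at $x_0$, is $\omega_iF_{\hat s}(x_i)$.

Write $G=\Psi\Lambda\Psi^\top+\kappa I+E$, where $E$ has zero diagonal. Then $W_{\rm lo}=\Lambda\Psi^\top Q$ and $W_{\rm hi}=\Phi Q$, where the columns of $\Phi$ are the high-frequency parts of the $K_{x_i}$. By (6) and (7),
$$\mathbb E\|E\|_2^2\le Cn\gamma^2\varepsilon^{5/4},\qquad \|\Phi\|_2^2\le C\gamma^2\varepsilon^{5/4},\qquad \|\bar W\|_2^2=\sum_i\omega_i^2\operatorname{tr}P^2\le C\varepsilon. \tag{8}$$

The definition of $Q$ reads $\Psi W_{\rm lo}+\gamma\Omega^{-1}Q+EQ=I$. Define $\Delta$ by $\Psi^\top\Omega\Psi=\hat sn(I+\Delta)$, and put $B=\hat snP\Delta$. Multiplying the identity by $P\Psi^\top\Omega$ gives $(I+B)W_{\rm lo}=\bar W(I-EQ)$. Equivalently,
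$$(I+B)(W_{\rm lo}-\bar W)=-B\bar W-\bar WEQ. \tag{9}$$

**Step 3: Moments of $Q$.** We claim that for each fixed integer $k\ge1$ and all large $n$,
$$\mathbb E\operatorname{tr}(\gamma Q)^k\le C_kn. \tag{10}$$
Lemma A.2 gives $Q\preceq\operatorname{diag}(1/\theta_i)$, where $\theta_i=cd^{-1/2}\delta_i+r/m_i$.

- If $r\ge\gamma/2$, then $\gamma/\theta_i\le2m_i$, and admissibility gives (10).
- Otherwise $\beta_n>1/2$, so $d>2k$ for large $n$, and $\gamma/\theta_i\le C/(n^{1/d}\delta_i)$. By (4), $\mathbb P(n^{1/d}\delta_i<t)\le t^d$. Hence $\mathbb E(n^{1/d}\delta_i)^{-k}\le d/(d-k)\le2$, which gives (10).

**Step 4: Approximation up to small rank.** Let $\psi_i$ be the $i$-th row of $\Psi$, written as a column. Since $|\psi_i|^2=N$ and $\mathbb E\psi_i\psi_i^\top=I$,
$$\mathbb E\exp(z\omega_i\psi_i\psi_i^\top/N)=\big(1+(e^{z\omega_i}-1)/N\big)I.$$
Iterating the Golden–Thompson inequality as in [1], and using admissibility, we obtain
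$$\mathbb E\operatorname{tr}\exp(z\hat sn\Delta/N)\le N\exp(Cz^2n/N)\qquad(|z|\le\tfrac12).$$
Choose $z=\pm c\varepsilon^{1/8}$. The expected number of eigenvalues of $\Delta$ exceeding $\varepsilon^{1/8}$ in modulus is then at most $2N\exp(-c\varepsilon^{-1/2})$.

Write $A\equiv A'$ if $\mathbb E\operatorname{rank}(A-A')\le Cn\varepsilon^{10}$, and put $h=\varepsilon^{-1/32}$. Spectral truncation gives three approximations.

- $B\equiv B_0$ with $\|B_0\|\le\varepsilon^{1/8}$, since $\|\hat snP\|\le1$.
- $Q\equiv Q_0$ with $\|Q_0\|\le h/\gamma$, by (10) with $k=320$.
- $\bar W\equiv\bar W_0$ with $\|\bar W_0\|^2\le Ch/n$. To see this, write $\bar W=P(\Psi^\top\Omega^{1/2})\Omega^{1/2}$. Truncate the middle factor at $\sqrt{2\hat sn}$, and remove from the last factor the at most $C_0ne^{-2h}$ coordinates with $m_i>h$.

Let $X=W-\bar W$. By (9), $X\equiv X_0$, where
$$X_0=-(I+B_0)^{-1}(B_0\bar W+\bar W_0EQ_0)+\Phi Q_0.$$
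By (8),
$$\|X_0\|_2^2=O_P(h^3\varepsilon^{5/4})=o_P(\varepsilon). \tag{11}$$

**Step 5: A bound for the remaining directions.** We claim that
$$\|X\|_3^2=O_P(\sqrt d\,n^{-1/3}). \tag{12}$$
For $\bar W$, summing the squared entries of $\bar W^\top\bar W$ gives
$$\mathbb E\|\bar W\|_4^4\le\sum_i\omega_i^4(\operatorname{tr}P^2)^2+\Big(\sum_i\omega_i^2\Big)^2\operatorname{tr}P^4\le C/n.$$
Hence $\|\bar W\|_3^2\le n^{1/6}\|\bar W\|_4^2=O_P(n^{-1/3})$.

For $W$, consider a set $J$ of sample points and the posterior covariance
$$\Sigma_J(x,x')=K(x,x')-K(x,x_J)(G_{JJ}+rI)^{-1}K(x_J,x'),$$
viewed also as an operator on $L^2$. Write $\Sigma_k$ for its value on the first $k$ points of an i.i.d. uniform sequence, and put $V_k(x)=\Sigma_k(x,x)+r$. Adding a point $z$ lowers $V_k(x)$ by $\Sigma_k(x,z)^2/V_k(z)$. Therefore
$$\mathbb E\!\int V_k^2-\mathbb E\!\int V_{k+1}^2\ge\mathbb E\iint\Sigma_k(x,z)^2\frac{V_k(x)}{V_k(z)}\,dx\,dz\ge\mathbb E\operatorname{tr}\Sigma_k^2.$$
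The last inequality follows by symmetrizing in $x$ and $z$.

The traces $\operatorname{tr}\Sigma_k^2$ decrease in $k$. Also $V_k(x)\le C\min_{i\le k}|x-x_i|+2r$, so (4) gives $\mathbb EV_k(x)^2\le C(k^{-1/d}+r)^2$. For $|J|\ge n/5$, summing over $\lfloor|J|/2\rfloor\le k\le|J|$ yields
$$\mathbb E\operatorname{tr}\Sigma_J^2\le C(n^{-1/d}+r)^2/n\le Cd\gamma^2/n. \tag{13}$$

Split the retained indices into fixed sets $J$ and $J'$, each of size at least $n/5$. Let $y$ be supported on $J'$, and put $z=Qy$ and $g=Wy$. Then
$$g(x_i)=-rz_i/m_i\quad(i\in J),\qquad \|g\|_{\mathcal H}^2+\sum_irz_i^2/m_i=y^\top Qy.$$
For $\phi\in L^2$ and any $a\in\mathbb R^J$, with $K\phi$ denoting the integral operator applied to $\phi$,
$$\langle\phi,g\rangle_{L^2}=\Big\langle K\phi-\sum_Ja_iK_{x_i},g\Big\rangle_{\mathcal H}+\sum_Ja_ig(x_i).$$
By Cauchy–Schwarz, the square of this is at most $(\|K\phi-\sum_Ja_iK_{x_i}\|_{\mathcal H}^2+r|a|^2)\,y^\top Qy$. Minimizing over $a$ gives
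$$\langle\phi,Wy\rangle^2\le\langle\phi,\Sigma_J\phi\rangle\,y^\top Qy.$$
Thus the restriction $W_{J'}$ factors as $\Sigma_J^{1/2}O\,(Q_{J'J'})^{1/2}$ with $\|O\|\le1$. Hölder's inequality with $\frac13=\frac14+\frac1{12}$, together with (10) and (13), gives
$$\|W_{J'}\|_3^2\le(\operatorname{tr}\Sigma_J^2)^{1/2}(\operatorname{tr}Q^6)^{1/6}=O_P(\sqrt d\,n^{-1/3}).$$
Exchanging $J$ and $J'$ completes the proof of (12).

**Step 6: The weights.** Let $k=\operatorname{rank}(X-X_0)=O_P(n\varepsilon^{10})$. Bound the $k$ largest singular values of $X$ by Hölder's inequality, and the others by Weyl's inequality. By (11) and (12),
$$\|X\|_2^2\le\|X_0\|_2^2+k^{1/3}\|X\|_3^2=o_P(\varepsilon)+O_P(\sqrt d\,\varepsilon^{10/3})=o_P(\varepsilon).$$
The left side is the integral over $x_0$ of $\sum_i(w_i-\omega_iF_{\hat s}(x_i))^2$. By rotation invariance, the law of this sum does not depend on $x_0$. So for every $a>0$, the probability that it exceeds $a\varepsilon$ is at most $\mathbb E\min(1,\|X\|_2^2/(a\varepsilon))$, which tends to zero.

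**Step 7: The bias.** The vector $w$ minimizes
$$\mathcal E(z)=\Big\|K_{x_0}-\sum_iz_iK_{x_i}\Big\|_{\mathcal H}^2+\sum_i rz_i^2/m_i,$$
and $|\sum_iw_if(x_i)-f(x_0)|^2\le\|f\|_{\mathcal H}^2\,\mathcal E(w)$.

Compare $w$ with uniform weights on the $\lceil1/\varepsilon\rceil$ retained points nearest to $x_0$. The smallest cap centered at $x_0$ that contains them has expected measure at most $4/u$. By (4), its radius is $O_P(u^{-1/d})$. By convexity, (4) and (5),
$$\mathcal E(w)\le O_P(u^{-1/d})+r\varepsilon=O_P(d^{3/2}\gamma\varepsilon).$$
Assumption 2.2 now gives the second assertion. ∎

## Appendix C: Proofs of the Main Results

**Proof of Theorem 3.2.** Give the full-data fit index $0$ and the resamples indices $1,\dots,R$. Denote their multiplicities, weights and mean weights by $m_{ib}$, $\omega_{ib}$ and $\hat s_b$.

The empirical law of $(m_{i1},\dots,m_{iR})$ converges in probability to that of $R$ independent Poisson(1) variables. Also $\mathbb Ee^{2m_{ib}}\le\exp(e^2-1)$. Hence all multiplicity vectors are admissible with probability at least $1-C/C_0-o(1)$, and $C_0$ can be taken arbitrarily large. Proposition 3.1 then shows that the error of fit $b$ is
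$$\sum_i\omega_{ib}F_{\hat s_b}(x_i)\,\xi_i+o_P(\sqrt\varepsilon).$$

Conditionally on the multiplicities, the summands are independent over $i$ and centered. By (6), a Riemann sum gives, uniformly for $s',s''\in[\frac14,C]$,
$$\frac n\varepsilon\int F_{s'}F_{s''}=I_p(s',s'')+o(1),\qquad I_p(s',s'')=\int_0^\infty\frac{dt}{(s'+t^p)(s''+t^p)}.$$
Here the terms with $j<au$ contribute at most $Ca$, the integrand is at most $C\min(1,t^{-2})$, and $N/u\to\infty$.

Moreover, $\sup|F_{\hat s_b}|\le N/(\hat s_bn)\le C\varepsilon^{3/4}$. The Lindeberg sum at level $a\sqrt\varepsilon$, normalized by $\varepsilon$, is therefore at most
$$\frac Cn\sum_im_{ib}^2\,\mathbb E\big[\xi^2;\ m_{ib}|\xi|>ca\varepsilon^{-1/4}\big].$$
This tends to zero by admissibility. The central limit theorem applies, and it remains to find the limits of the normalized covariances
$$\Big(\frac1n\sum_i\omega_{ib}\omega_{ib'}\Big)\frac{I_p(\hat s_b,\hat s_{b'})}{I_p(1,1)}.$$

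By (7), $\gamma m/(\kappa m+r)\to\omega(m)$ for each $m\ge1$. Thus $\hat s_0\to1$, and $\hat s_b\to s$ in probability for $b\ge1$. If $\beta=0$, then $s=1$ and the ratio of integrals tends to $1$. If $\beta>0$, then $p\to1$, and $I_1(s',s'')=\log(s'/s'')/(s'-s'')$, with value $1/s'$ on the diagonal. In both cases the limits are as follows.

| Quantity | Limit |
|---|---|
| Variance of the full fit | $1$ |
| Covariance of the full fit and a resample | $sI_1(1,s)=1-\eta$ |
| Covariance of two distinct resamples | $s^2/s=s$ |
| Variance of a resample | $\mathbb E\omega(M)^2/s=s+\nu^2$ |

These are the covariances of $Z$ and the variables $(1-\eta)Z+\zeta Z_0+\nu Z_b$. Finally, $\zeta^2\ge0$ because the logarithmic mean of $1$ and $s$ is at least $\sqrt s$. ∎

**Proof of Theorem 3.3.** (a) Assumption 2.2 holds for each batch. By Theorem 3.2, the batch predictions are i.i.d. and asymptotically normal about $f(x_0)$. Their Student statistic therefore converges to $t_{m'-1}$.

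(b) Here constants may depend on $d$. Passing to subsequences and using (a), we may assume $\beta_n\to\beta>0$, so that $r=O(n^{-1/d})$. Consider one batch. Comparison with the nearest neighbor gives $\mathcal E(w)=O_P(n^{-1/d})$, so its conditional bias is $o_P(1)$.

We next show that $\sum_iw_i^2$ is bounded away from zero in probability. For $a>0$, put $k=\lceil a^2n^{2/d}\rceil$ and
$$g(x)=\frac{\sum_{j\ge k}b_j\langle x,x_0\rangle^j}{\sum_{j\ge k}b_j}.$$
The kernel in the numerator is dominated by $K$, so $\|g\|_{\mathcal H}^2\le1/\sum_{j\ge k}b_j\le C\sqrt k$. Since $g(x_0)=1$,
$$\Big|1-\sum_iw_ig(x_i)\Big|^2\le Ca\,n^{1/d}\mathcal E(w).$$
For small $a$, this is at most $1/4$ with probability as close to one as we wish. On the other hand, $|g(x)|\le|\langle x,x_0\rangle|^k$, so $\mathbb E\sum_ig(x_i)^2\le Cnk^{-d/2}\le Ca^{-d}$. Cauchy–Schwarz proves the claim.

Conditionally on the inputs, the batch errors are thus independent Gaussians whose ratios of mean to standard deviation are $o_P(1)$. Centering them changes their joint law by $o_P(1)$ in total variation. We now use a theorem of Bakirov and Székely, stated in [10, Theorem 1]. For $m'\ge2$ independent centered Gaussians with arbitrary variances, the two-sided Student test of level $\alpha\le0.083$ rejects with probability at most $\alpha$. This proves (b). ∎

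**Proof of Theorem 3.4.** The limit follows from Theorem 3.2, since the boundary of the coverage event has probability zero. The case $\beta=0$ is immediate.

Write $q=q_R$. Decomposing the $Z_j$ into their mean and deviations gives
$$\frac1R\sum_j(U+\nu Z_j)^2=(\tau Z'-\eta Z)^2+\frac{\nu^2}R\chi^2_{R-1},$$
where $Z'$ is standard normal and $Z,Z',\chi^2_{R-1}$ are independent. The quadratic form $Z^2-q^2(\tau Z'-\eta Z)^2$ has eigenvalues $\vartheta$ and $-q^2\tau^2/\vartheta$. Hence
$$c_R(\beta)=\mathbb P\Big(Z^2\le\sum_{j=1}^Rl_jZ_j^2\Big),\qquad l_1=\frac{q^2\tau^2}{\vartheta^2},\qquad l_2=\dots=l_R=\frac{q^2\nu^2}{R\vartheta}.$$
The distribution function of $Z^2$ is concave on $[0,\infty)$. So this probability is symmetric and concave in $(l_j)$, and replacing each $l_j$ by the average $q^2H/R$ cannot decrease it. This proves the bound, with equality for $R=1$.

It remains to show $H<1$ when $\beta>0$ and $\alpha\ge0.05$. Put $z=1-s$. Since $\mathbf 1_{m\ge1}\le\omega(m)\le m$ and $\omega(2)<2$, we have $0<z\le1/e$.

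*Bounds on $\nu$.* Cauchy–Schwarz gives $s^2\le(1-e^{-1})\mathbb E\omega(M)^2$. Hence $\nu^2\ge s/(e-1)\ge1/e$.

For an upper bound, let $Y=1/(1+\beta M)$. The Poisson identity $\mathbb E[Mg(M)]=\mathbb Eg(M+1)$ gives $s=\mathbb EY$ and $\mathbb E\omega(M)^2=\mathbb E[(M+1)Y^2]$. As functions of $M$, $Y$ is decreasing and $(M+1)Y$ is nondecreasing. Chebyshev's association inequality, the Poisson identity and Jensen's inequality then give
$$\nu^2\le\mathbb E[MY]=\mathbb E\frac Y{1+\beta Y}\le\frac s{1+\beta s}.$$
Jensen's inequality also gives $s\ge1/(1+\beta)$, that is, $\beta s\ge z$. Thus $\nu^2\le(1-z)/(1+z)\le1-1.46z$.

*Bounds on $\zeta$ and $\eta$.* The logarithmic mean is at most the arithmetic mean, so $1-\eta\ge2s/(1+s)$. Hence $\zeta^2\le z^2/4\le0.1z$, and
$$\zeta^2+\nu^2\le1-1.36z\le(1-0.68z)^2.$$
The expansion $\eta=\sum_{k\ge1}z^k/(k(k+1))$ shows that $\eta^2/z$ increases in $z$. Evaluating at $z=1/e$ gives $\eta^2\le0.123z$.

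*Bound on $\vartheta$.* By (3), $\vartheta\le1$ and
$$1-\vartheta=\frac{q^2\eta^2\vartheta}{\vartheta+q^2\tau^2}\le\frac{\eta^2}{q^{-2}+\tau^2}\le\frac{\eta^2}{q^{-2}+1/(eR)}.$$
The last denominator is at least $1/5$. For $R=1$ this is immediate, and for $R\ge10$ it follows from $q<2.23$. For $R=2,\dots,9$ it follows from the respective bounds $q\le4.31,\ 3.19,\ 2.78,\ 2.58,\ 2.45,\ 2.37,\ 2.31,\ 2.27$. Thus $\vartheta\ge1-0.62z$, and
$$H\le\frac{\zeta^2+\nu^2}{\vartheta^2}\le\Big(\frac{1-0.68z}{1-0.62z}\Big)^2<1.\qquad∎$$

**Proof of Corollary 3.5.** Suppose the conclusion fails in dimensions $d_k\to\infty$, with targets $f_k$. For each $k$, we have $n\lambda=O(n^{-1/d_k})\to0$ because $\beta>0$. We can therefore choose increasing $n_k$ at which the coverage differs from $c_R(\beta)$ by more than $\delta$, while both $|\beta_{n_k}-\beta|$ and the quantity in Assumption 2.2(1) are below $1/k$. This sequence contradicts Theorem 3.4. ∎

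**Proof of Theorem 3.6.** The constants are continuous in $\beta$, so it suffices to work in the Gaussian limit of Theorem 3.2. There $\bar D=\tau Z'-\eta Z$ has variance $V$ and covariance $-\eta$ with $Z$. Thus $Z+\eta\bar D/V$ is independent of $\bar D$ and has variance $\tau^2/V$. Both are independent of $\nu^{-2}\sum_j(D_j-\bar D)^2\sim\chi^2_{R-1}$. Hence $(\psi-f(x_0))/S\Rightarrow t_R$.

For $R\ge2$, the same independence gives $\nu(T-f(x_0))/S^*\Rightarrow t_{R-1}$. When $\lambda=0$, we have $1/\nu=\sqrt e$. ∎
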